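# On the sandwich theorem for semidifferentiable functions and on differentiable selections

Claude

*Autonomous unpublished manuscript*

**Abstract** Giannessi's semidifferentiability is a first order counterpart of semicontinuity, and we study the corresponding counterparts of the theorems of Hahn and Michael. For $g\le f$ on $\mathbb R^n$, with $g$ upper and $f$ lower semicontinuous, we give a necessary and sufficient condition for an everywhere differentiable function to lie between them. It consists of $n-1$ nested tests on the linear approximations at the contact points, and this number cannot be lowered, even for lipschitzian semidifferentiable functions. We then characterize the multifunctions from $\mathbb R^n$ to $\mathbb R^d$ with closed convex values that have an everywhere differentiable selection: $d$ refinements decide the question, and in general $d-1$ do not. We deduce a description of the restrictions of differentiable functions to arbitrary sets, and a first order Michael theorem for multifunctions that are semialgebraic or depend on one variable.

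**Keywords** Semidifferentiable functions · Sandwich theorem · Differentiable selections · Whitney's extension problem

## 1 Introduction

Semidifferentiable functions go back to 1989, when Giannessi [1] used them to derive optimality conditions for nonsmooth problems. Yen [2] described their semiderivatives for the main classes of approximations. Castellani and Pappalardo [3] proved a mean value theorem for them, which turns conditions imposed at each point into global properties. Their proof begins by showing that the lower semidifferentiable functions they consider are lower semicontinuous, and this link is our starting point.

By a theorem of Hahn [4], a continuous function can be inserted between an upper semicontinuous $g$ and a lower semicontinuous $f\ge g$. Michael [5] extended this to multifunctions with convex values. We ask when the inserted function, or the selection, can be everywhere differentiable. The second question includes that of whether a parametric convex problem has a solution depending differentiably on the parameter.

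The neighbouring problems have been solved. Brown [6] showed that $d$ iterated lower limits decide the existence of a continuous selection in $\mathbb R^d$. Iterated refinements also solve Whitney's extension problem for $C^1$ (Glaeser [7], with the number of iterations studied in [8]) and for $C^m$ (Fefferman [9]), as well as the $C^m$ selection problem [10,11]. These results rely on the continuity of the derivatives.

For merely differentiable functions, the best results known to us concern equality constraints. Jarník [12] extended differentiable functions from perfect subsets of the line. Aversa, Laczkovich and Preiss [13] showed that this fails in the plane, and that a function with a *prescribed* derivative on a closed set extends exactly when that derivative is of the first Baire class; see also [14]. This leaves open the case in which the derivative, or the function itself, has to be chosen.

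We settle that case in Theorems 1 and 3, and show in Theorems 2 and 4 that the numbers $n-1$ and $d$ appearing there are optimal. The idea that refinements stop for reasons of dimension comes from [6,7]. The construction of Baire one selections by exhaustion is that of Jayne and Rogers [15]. Our tests range over all locally closed subsets, so they are not algorithms in general, but they become one for semialgebraic data.

We now fix the definitions. "Differentiable" means Fréchet differentiable at every point of the domain, and $B(p,\varepsilon)$ is a closed ball.

**Definition 1** ([1,3]) Let $G$ be a family of positively homogeneous functions on $\mathbb R^n$. An element $s\in G$ is a *lower approximation* of $f$ at $x$ if
$$\liminf_{v\to0}\frac{f(x+v)-f(x)-s(v)}{\|v\|}\ge0 .$$
If there is a greatest one, it is denoted by $\underline D_Gf(x,\cdot)$ and $f$ is *lower $G$-semidifferentiable* at $x$.

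In this paper $G$ is the family of sublinear functions. A lipschitzian function is then lower $G$-semidifferentiable exactly where it has a linear lower approximation, and the semiderivative is the maximum of these linear approximations.

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $g:\mathbb R^n\to\mathbb R\cup\{-\infty\}$ is upper semicontinuous, and $g\le f$. This is no restriction, since a continuous function between two functions also lies between their semicontinuous envelopes. The *contact set* $F=\{f=g\}$ is closed and $\varphi=f|_F$ is continuous. For $x\in F$ put
$$w_x(v)=\min\{f(x+v)-\varphi(x),\ \varphi(x)-g(x-v)\},$$
and let $\Gamma(x)$ be the closed convex set of all $p$ such that $\langle p,\cdot\rangle$ is a lower approximation of $w_x$ at $0$. These vectors approximate $f$ from below and $g$ from above. If $h$ is differentiable and $g\le h\le f$, then $\nabla h(x)\in\Gamma(x)$ on $F$.

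**Definition 2** Let $K$ be a multifunction from an open set $X\subseteq\mathbb R^n$ to $\mathbb R^d$ with closed convex, possibly empty, values. A pair $(a,\Lambda)$, where $a\in K(x)$ and $\Lambda:\mathbb R^n\to\mathbb R^d$ is linear, is *admissible* for $K$ at $x$ if
$$\operatorname{dist}\big(a+\Lambda(y-x),K(y)\big)=o(\|y-x\|)\qquad\text{as }y\to x .$$
We call $K$ *lower semidifferentiable* if every $K(x)$ is nonempty and the first components of the admissible pairs at $x$ are dense in it. We denote by $K^*(x)$ the closure of the set of values at $x$ of the differentiable selections of $K$ defined near $x$.

*Example 1* On the line, let $f(x)=g(x)=x\sin^2(\log x)$ for $x>0$, and $f(x)=0$, $g(x)=x$ for $x\le0$. Both $f$ and $-g$ are lipschitzian and everywhere lower $G$-semidifferentiable. At the origin, the only slope approximating $f$ from below is $0$, and the only slope approximating $g$ from above is $1$. Hence $\Gamma(0)=\emptyset$.

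*Example 2* Let $a(x)=e^{-1/x^2}\sin(1/x)$ and $b(x)=a(x)\cos(1/x)$, with $a(0)=b(0)=0$. On the plane put
$$f(x,y)=|y-a(x)|+b(x),\qquad g(x,y)=-|y| .$$
Then $g\le f$, and each of $f$ and $-g$ is the maximum of two $C^\infty$ functions. A differentiable $h$ between them satisfies $h(x,0)\ge0$ and $h(x,a(x))\le b(x)$, with equality at $x_j=1/(j\pi)$. This gives $\nabla h(x_j,0)=(0,(-1)^j)$, so $h$ cannot be $C^1$. Theorem 7 will show that a differentiable $h$ does exist.

## 2 A sandwich result

A *piece* is a nonempty intersection of an open and a closed subset of $\mathbb R^n$. A *portion* of a piece is a nonempty relatively open subset of it, and is again a piece. Pieces are $F_\sigma$ sets and satisfy Baire's category theorem.

A map from a piece into a Euclidean space is *Baire one* if the preimages of open sets are $F_\sigma$. Derivatives are Baire one. The class is stable under uniform limits and under composition with continuous maps, and the restriction of such a map to any piece has a dense set of continuity points [16, Sect. 24].

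A *system* $\mathcal H$ in a Euclidean affine space $Y$ assigns to each $x$ a family $\mathcal H(x)$ of closed convex subsets of $Y$. A multifunction such as $\Gamma$ is a system with one set at each point.

**Definition 3** Let $C\subseteq Y$ be nonempty, closed and convex.

- $\mathcal H$ is *$0$-solvable on $A$ in $C$* if every $H\in\mathcal H(x)$ with $x\in A$ meets $C$.
- $\mathcal H$ is *$(k+1)$-solvable on $A$ in $C$* if, for every piece $Q\subseteq A$ and every $\varepsilon>0$, there are a portion $P$ of $Q$ and a point $p\in C$ such that $\mathcal H$ is $k$-solvable on $P$ in $B(p,\varepsilon)$.

When $C=Y$ we omit "in $C$".

Solvability is preserved when $A$ decreases, when $C$ increases, or when the sets of the system increase. If $C$ is compact or equal to $Y$, then $(k+1)$-solvability implies $k$-solvability: for $k=0$ take $Q=\{x\}$, and then use induction. The converse holds once $k$ reaches the dimension.

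**Lemma 1** *If $\dim Y=m$ and $\mathcal H$ is $m$-solvable on $A$ in $C$, then it is $(m+1)$-solvable on $A$ in $C$.*

*Proof* Let $\Pi$ be a hyperplane. For $u_1,u_2$ strictly on opposite sides of $\Pi$, let $\theta(u_1,u_2)$ be the point where $[u_1,u_2]$ meets $\Pi$. Let $\mathcal H_\Pi$ be the system in $\Pi$ formed by the sets $H\cap\Pi$. We first prove the following statement.

(S) *If $\mathcal H$ is $k$-solvable on $A$ in each of two compact convex sets $C_1,C_2$ lying strictly on opposite sides of $\Pi$, then $\mathcal H_\Pi$ is $k$-solvable on $A$ in $\theta(C_1\times C_2)=\Pi\cap\operatorname{conv}(C_1\cup C_2)$.*

For $k=0$ this follows from the convexity of the sets $H$. Let $k\ge1$ and fix $Q$ and $\varepsilon$. By compactness there is $\delta>0$ such that, for all $p_i\in C_i$, the balls $B(p_i,\delta)$ miss $\Pi$ and
$$\theta\big(B(p_1,\delta)\times B(p_2,\delta)\big)\subseteq B(\theta(p_1,p_2),\varepsilon).$$
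Applying Definition 3 twice, we find $p_i\in C_i$ and a portion of $Q$ on which $\mathcal H$ is $(k-1)$-solvable in both balls $B(p_i,\delta)$. The case $k-1$ of (S) completes the step.

We prove the lemma by induction on $m$, the case $m=0$ being trivial. Fix a piece $Q\subseteq A$ and $\varepsilon=3\delta>0$. Choose a portion $P$ of $Q$ and $p\in C$ such that $\mathcal H$ is $(m-1)$-solvable on $P$ in $B(p,\delta)$. It suffices to show that $\mathcal H$ is $m$-solvable on $P$ in $B(p,3\delta)$.

Let $Q'\subseteq P$ be a piece and $0<\varepsilon'\le\delta$. By hypothesis, $\mathcal H$ is $(m-1)$-solvable on a portion $P'$ of $Q'$ in some ball $B(q,\varepsilon')$. If $\|q-p\|\le3\delta$, this is what is required.

Otherwise let $e=(q-p)/\|q-p\|$, and let $\Pi$ be the hyperplane through $p+2\delta e$ orthogonal to $e$. It strictly separates $B(p,\delta)$ from $B(q,\delta)$, and it meets their convex hull in a set $C'\subseteq B(p,3\delta)$. By (S), $\mathcal H_\Pi$ is $(m-1)$-solvable on $P'$ in $C'$. Since $\dim\Pi=m-1$, it is also $m$-solvable there. Hence $\mathcal H$ is $m$-solvable on $P'$ in $B(p,3\delta)$. Applying this to $P'$ and $\varepsilon'$ gives the required portion of $Q'$ and the required centre. □

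**Lemma 2** *Let $A$ be a piece, $\dim Y=m$ and $\delta>0$. If $\mathcal H$ is $m$-solvable on $A$ in $C$, there is a Baire one map $p:A\to Y$ with $p(x)\in\bigcap\mathcal H(x)$ and $\operatorname{dist}(p(x),C)\le\delta$ for all $x\in A$. Conversely, if there is such a map with values in $C$, then $\mathcal H$ is $k$-solvable on $A$ in $C$ for every $k$.*

*Proof* Put $\varepsilon_j=2^{-j}\delta$. By Lemma 1, every piece contained in $A$ has a portion on which $\mathcal H$ is $m$-solvable in a ball of radius $\varepsilon_1$ centred in $C$. Remove such a portion from $A$, then one from the remainder, and continue transfinitely, taking intersections at limit stages. The remainders are relatively closed and strictly decreasing, so $A$ is exhausted at a countable stage. We obtain a countable partition of $A$ into pieces, each with its ball.

Repeat the construction in each piece, with its ball in place of $C$ and with radius $\varepsilon_2$, and so on. Let $p_j(x)$ be the centre attached to $x$ at step $j$. Each $p_j$ is Baire one, being constant on the members of a countable partition into $F_\sigma$ sets. Moreover
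$$p_1(x)\in C,\qquad\|p_{j+1}(x)-p_j(x)\|\le\varepsilon_j,\qquad\operatorname{dist}(p_j(x),H)\le\varepsilon_j\quad(H\in\mathcal H(x)).$$
The uniform limit of the $p_j$ is the required map.

The converse is clear for $k=0$. For the inductive step, take a continuity point $x_0$ of $p|_Q$ and a portion of $Q$ on which $p$ stays in $B(p(x_0),\varepsilon)$. □

A vector $p$ is a *relative derivative* of $\varphi:F\to\mathbb R$ at $x\in F$ if $\varphi(y)-\varphi(x)-\langle p,y-x\rangle=o(\|y-x\|)$ as $y\to x$ in $F$. We use the following theorem of Aversa, Laczkovich and Preiss [13].

(E) *If $F\subseteq\mathbb R^n$ is closed, $p:F\to\mathbb R^n$ is Baire one, and $p(x)$ is a relative derivative of $\varphi$ at every $x\in F$, then $\varphi$ has a differentiable extension to $\mathbb R^n$ whose gradient equals $p$ on $F$.*

**Lemma 3** *Let $K$ be as in Definition 2 and let $Z$ be relatively closed in $X$. Suppose that $K=K^*\ne\emptyset$ outside $Z$ and that $K(x)=\{\zeta(x)\}$ on $Z$. If there is a Baire one map $\Lambda$ on $Z$ such that $(\zeta(x),\Lambda(x))$ is admissible at every $x\in Z$, then $K$ has a differentiable selection on $X$.*

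*Proof* Local selections can be patched by a smooth partition of unity. It is therefore enough to work in an open ball $W$ centred at a point of $Z$, with $\overline W\subseteq X$. Applying (E) to each coordinate, we obtain a differentiable map $\psi$ with $\psi=\zeta$ and $D\psi=\Lambda$ on $Z\cap\overline W$. Put
$$\rho(y)=\operatorname{dist}(y,Z),\qquad\eta(y)=\operatorname{dist}(\psi(y),K(y))+\rho(y)^2 .$$
By admissibility, $\eta(y)=o(\|y-x\|)$ at every $x\in Z\cap W$.

Let $y\in W\setminus Z$. Since $K(y)=K^*(y)$, there are an open ball $V_y\subseteq W$ centred at $y$, of radius at most $\rho(y)/2$, and a differentiable selection $h_y$ on $V_y$ with $\|h_y-\psi\|<\eta(y)$. Patch the $h_y$ by a locally finite smooth partition of unity on $W\setminus Z$, and extend the result by $\zeta$ on $Z\cap W$. This gives a selection $h$ that is differentiable outside $Z$.

If $x\in Z\cap W$ and $z\in V_y$, then $\|y-x\|\le2\|z-x\|$. Hence $h(z)-\psi(z)=o(\|z-x\|)$, and $h$ is differentiable at $x$. □

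**Theorem 1** *Let $g\le f$ on $\mathbb R^n$, with $g<+\infty$ upper semicontinuous and $f>-\infty$ lower semicontinuous. There is a differentiable function $h$ with $g\le h\le f$ if and only if $\Gamma$ is $(n-1)$-solvable on the contact set $F$.*

For $n=1$ the condition says that every $\Gamma(x)$ is nonempty. For $n=2$ it says that, for each $\varepsilon>0$, every piece of $F$ has a portion on which all the sets $\Gamma(x)$ meet one disc of radius $\varepsilon$.

*Proof* If $F=\emptyset$, a partition of unity gives $h$, so assume $F\neq\emptyset$. Necessity follows from Lemma 2 applied to $\nabla h$.

For sufficiency, Lemma 2 asks for one test more than we have. We gain it by splitting $\Gamma(x)$ into single inequalities. For $x\in F$ and $\|v\|=1$ let
$$H(x,v)=\Big\{p:\ \langle p,v\rangle\le\liminf_{t\downarrow0,\ u\to v}\frac{w_x(tu)}t\Big\},$$
and let $\mathcal H(x)$ be the family of these sets. By compactness of the unit sphere, $\bigcap\mathcal H(x)=\Gamma(x)$. We claim that
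$$\Gamma\text{ is $k$-solvable on $A$ in $C$}\ \Longrightarrow\ \mathcal H\text{ is $(k+1)$-solvable on $A$ in $C$}.\tag{1}$$
The inductive step is immediate from Definition 3, so let $k=0$. Fix a piece $Q\subseteq A$, a number $\varepsilon>0$ and a sequence $(p_i)$ dense in $C$. Let $Q_{ij}$ be the set of $x\in Q$ such that, whenever $\|y-x\|<1/j$,
$$g(y)-\varepsilon\|y-x\|\le\varphi(x)+\langle p_i,y-x\rangle\le f(y)+\varepsilon\|y-x\| .$$
These sets cover $Q$ because $\Gamma(x)$ meets $C$, and they are closed in $Q$ because $\varphi$ is continuous. By Baire's theorem some $Q_{ij}$ contains a portion of $Q$. On that portion $p_i-\varepsilon v\in H(x,v)\cap B(p_i,\varepsilon)$ for every unit vector $v$, which proves (1).

Thus $\mathcal H$ is $n$-solvable on $F$, and Lemma 2 gives a Baire one selection $p$ of $\Gamma$. Let $K(y)=\{c\in\mathbb R:g(y)\le c\le f(y)\}$. The pair $(\varphi(x),\langle p(x),\cdot\rangle)$ is admissible at each $x\in F$. If $y\notin F$, every constant strictly between $g(y)$ and $f(y)$ is a selection near $y$, so $K(y)=K^*(y)$. Lemma 3 now gives $h$. □

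The next result shows that every one of the tests is needed. For $n=2$ the obstruction is the one found in [13].

**Theorem 2** *For every $n\ge2$ there are lipschitzian functions $g\le f$ on $\mathbb R^n$ such that $f$ and $-g$ are everywhere lower $G$-semidifferentiable and $\Gamma$ is $(n-2)$-solvable on $F$, but no differentiable function on $\mathbb R^n$ agrees with $f$ on $F$.*

*Proof* Put $m=n-1$ and index the coordinates by $0,\dots,m$. Let $T$ be the ternary Cantor set, placed on the axis $\mathbb Re_0$, and fix a homeomorphism $t\mapsto(t^1,\dots,t^m)$ of $T$ onto $T^m$. Choose a countable dense set $S\subset T$, a function $\sigma:S\to\{-1,1\}$ with both level sets dense, and a function $\alpha:S\to(0,1]$ such that $\{\alpha>r\}$ is finite for each $r>0$.

A *$k$-fibre* is a subset of $T$ obtained by prescribing values in $S$ for $t^k,\dots,t^m$. The only $(m+1)$-fibre is $T$. Let $E_k$ be the union of the $k$-fibres. For $t\in E_k$ define affine functions of $p$ by
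$$\mu_{m+1}=1,\qquad\mu_k(t,p)=p_k+\sigma(t^k)\,\alpha(t^{k+1})\cdots\alpha(t^m)\,\mu_{k+1}(t,p).\tag{2}$$
The function $\mu_k(t,\cdot)$ is the same for all $t$ in one $k$-fibre. It involves only $p_k,\dots,p_m$, and its coefficients have modulus at most $1$. The set $E_1=\{t_1,t_2,\dots\}$ is countable, and we write $\mu_1(t_j,p)=\langle u_j,p\rangle-c_j$.

*The functions.* If $s$ is the centre of a construction interval of $T$ containing $t$, then $s$ is the midpoint of a gap and $|s-t|\le3\operatorname{dist}(s,T)$. For each $t_j$ choose a sequence of such centres $s_{ji}\to t_j$, with all the $s_{ji}$ distinct. Put
$$z_{ji}=s_{ji}e_0+2^{-j}(s_{ji}-t_j)u_j,\qquad\varphi(z_{ji})=2^{-j}(s_{ji}-t_j)c_j,\qquad\varphi|_T=0 .$$
The set $F=T\cup\{z_{ji}\}$ is compact and the $z_{ji}$ are isolated in it. We have $|\varphi(z_{ji})|\le\frac32\operatorname{dist}(s_{ji},T)$, and the zeroth coordinates of two distinct points of $F$ differ by at least the sum of their distances from $T$. Hence $\varphi$ is lipschitzian.

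Since $T$ is perfect, a relative derivative $p$ at $t\in T$ has $p_0=0$. For any $p$ with $p_0=0$,
$$|\varphi(z_{ji})-\langle p,z_{ji}-t\rangle|=2^{-j}|s_{ji}-t_j|\,|\mu_1(t_j,p)|\le3\cdot2^{-j}|\mu_1(t_j,p)|\,\|z_{ji}-t\| .$$
For fixed $j$ with $t_j\ne t$, the points $z_{ji}$ stay away from $t$. It follows that the relative derivatives at $t\in T\setminus E_1$ are all $p$ with $p_0=0$, and those at $t_j$ are all $p$ with $p_0=\mu_1(t_j,p)=0$.

Let $\psi$ be a lipschitzian extension of $\varphi$, and let $\Delta\ge\operatorname{dist}(\cdot,F)$ be a lipschitzian function vanishing on $F$, both smooth outside $F$ [17, Chap. VI]. Put
$$f=\psi+L\Delta,\qquad g=\psi-L\Delta,\qquad L=m+\operatorname{Lip}\psi .$$
Their contact set is $F$. Let $p$ be a relative derivative at $x\in F$ with $\|p\|\le m$. Comparing $y$ with a nearest point of $F$ gives
$$|\psi(y)-\varphi(x)-\langle p,y-x\rangle|\le L\operatorname{dist}(y,F)+o(\|y-x\|),$$
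so $p\in\Gamma(x)$. In particular $c_je_1\in\Gamma(t_j)$, and $0\in\Gamma(x)$ at the other points of $F$. Therefore $f$ and $-g$ are everywhere lower $G$-semidifferentiable.

*Solvability.* Let $V_k=\{p:p_0=\dots=p_{k-1}=0\}$. We prove the following for $1\le k\le m$.

(I$_k$) *Let $A\subseteq F$, and let $C\subseteq B(0,m+1-k)$ be closed and convex. Suppose that $C$ meets $V_k$, and meets $V_k\cap\{\mu_k(t,\cdot)=0\}$ for each $t\in A\cap E_k$. Then $\Gamma$ is $(k-1)$-solvable on $A$ in $C$.*

We have just proved (I$_1$). Assume (I$_k$), let $A$ and $C$ satisfy the hypotheses of (I$_{k+1}$), and fix a piece $Q\subseteq A$ and $0<\varepsilon\le1$. Take $p\in C\cap V_{k+1}$. By (2), we have $|\mu_k(t,p)|\le\varepsilon$ for all $t\in E_k$ outside finitely many $(k+1)$-fibres $Z_1,\dots,Z_r$. These fibres are closed and disjoint.

If they do not cover $Q$, apply (I$_k$) to the portion $Q\setminus\bigcup Z_i$ and the ball $B(p,\varepsilon)$, which contains the required points $p-\mu_k(t,p)e_k$. If they cover $Q$, then some $Q\cap Z_i$ is a portion of $Q$. By hypothesis there is $q\in C\cap V_{k+1}$ with $\mu_{k+1}(t,q)=0$ on $Z_i$. By (2), $\mu_k(t,q)=0$ on $Z_i\cap E_k$, and (I$_k$) applies to $Q\cap Z_i$ and $B(q,\varepsilon)$. This proves (I$_{k+1}$).

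Since $\mu_m(t,p)=p_m\pm1$, statement (I$_m$) applies to $F$ and $B(0,1)$. So $\Gamma$ is $(n-2)$-solvable on $F$.

*Nonexistence.* Suppose that $h$ is a differentiable extension of $\varphi$. We show by induction that $\mu_k(t,\nabla h(t))=0$ on a dense subset of every $k$-fibre. The $1$-fibres are the points $t_j$, where this is known.

Let $Z$ be a $(k+1)$-fibre, and let $\beta>0$ be the constant value of $\alpha(t^{k+1})\cdots\alpha(t^m)$ on it. The $k$-fibres in $Z$ with $\sigma(t^k)=1$ have dense union, and so do those with $\sigma(t^k)=-1$. At each continuity point $t$ of $\nabla h|_Z$ we therefore have
$$\partial_kh(t)\pm\beta\mu_{k+1}(t,\nabla h(t))=0$$
with both signs. Hence $\mu_{k+1}(t,\nabla h(t))=0$ on a dense subset of $Z$. For $k=m$ this contradicts $\mu_{m+1}=1$. □

## 3 A selection result

For a general multifunction, the set on which the values are forced is not visible in the data, and we find it by successive refinements. Let $K$ be as in Definition 2, and let $J_K(x)$ be the closure of the set of admissible pairs at $x$. It is a closed convex subset of a space of dimension $d(n+1)$.

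**Definition 4** The *refinement* $K'(x)$ is the set of $a\in\mathbb R^d$ with the following property: for every $\varepsilon>0$, the multifunction $J_K$ is $d(n+1)$-solvable on some open neighbourhood of $x$ in $\{(b,\Lambda):\|b-a\|\le\varepsilon\}$. We put $K^{(0)}=K$ and $K^{(k+1)}=(K^{(k)})'$.

We do not claim that the number $d(n+1)$ is optimal. By Lemma 2, the definition is equivalent to the following statement.

(R) *$a\in K'(x)$ if and only if, for every $\varepsilon>0$, $J_K$ has a Baire one selection $(b,\Lambda)$ near $x$ with $\|b-a\|\le\varepsilon$.*

It follows that $K'(x)$ is a closed convex subset of $K(x)$ and that refinement preserves inclusions. If $a\in K'(x)$, then $\operatorname{dist}(a,K(y))\to0$ as $y\to x$. A differentiable selection of $K$ on an open set is also a selection of $K'$, so $K^*\subseteq K^{(k)}$ for all $k$. Finally, if the values of $K$ lie in an affine subspace, the refinement may be computed in that subspace.

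**Lemma 4** *Suppose that $K^{(k)}(x)$ has points strictly on both sides of a hyperplane $\Pi$ for every $x$ in an open set $V$. Then $K^{(k)}\cap\Pi\subseteq(K\cap\Pi)^{(k)}$ on $V$.*

*Proof* The hypothesis also holds for all $K^{(i)}$ with $i\le k$, so by iteration it suffices to treat $k=1$. Let $a\in K'(x)\cap\Pi$ and $\varepsilon>0$. By convexity, $K'(x)$ contains points strictly on both sides of $\Pi$ and arbitrarily close to $a$. By (R), $J_K$ has two Baire one selections $(b_1,\Lambda_1)$ and $(b_2,\Lambda_2)$ near $x$ such that $b_1,b_2$ stay in $B(a,\varepsilon)$ and strictly on opposite sides of $\Pi$.

With the smooth map $\theta$ from the proof of Lemma 1, consider
$$\big(\theta(b_1,b_2),\ D\theta(b_1,b_2)\circ(\Lambda_1,\Lambda_2)\big).\tag{3}$$
This map is Baire one and its first component stays in $B(a,\varepsilon)$.

Suppose that two pairs $(b_i,\Lambda_i)$ are admissible at $y$. Then there are $u_i(z)\in K(z)$ with $u_i(z)=b_i+\Lambda_i(z-y)+o(\|z-y\|)$. Since $\theta(u_1(z),u_2(z))\in K(z)\cap\Pi$, the chain rule shows that (3) is admissible for $K\cap\Pi$ at $y$. By continuity, pairs in $J_K(y)$ give a pair in $J_{K\cap\Pi}(y)$. Hence $a\in(K\cap\Pi)'(x)$ by (R). □

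**Theorem 3** *Let $K$ be any multifunction from an open set $X\subseteq\mathbb R^n$ to $\mathbb R^d$ with closed convex values. Then $K$ has a differentiable selection on $X$ if and only if $K^{(d)}(x)\ne\emptyset$ for every $x\in X$. In that case $K^{(d)}(x)$ is the closure of the set of values at $x$ of all such selections.*

*Proof* Necessity has been noted. Since local selections can be patched, it remains to prove that $K^{(d)}=K^*$ whenever $K^{(d)}$ has nonempty values. We use induction on $d$, the case $d=0$ being trivial. Put $N=K^{(d-1)}$ and $M=K^{(d)}=N'$.

*Step 1.* Suppose that $N(y)$ has points strictly on both sides of a hyperplane $\Pi$ for all $y$ near $x$. By Lemma 4, $(K\cap\Pi)^{(d-1)}$ contains $N\cap\Pi$ near $x$, and so has nonempty values there. The induction hypothesis gives
$$N(x)\cap\Pi\subseteq K^*(x).\tag{4}$$

*Step 2.* We show that if $N(y)$ meets a ball $B(c,r)$ for all $y$ in a neighbourhood of $x$, then $M(x)$ meets it too. Take $u\in N(x)\cap B(c,r)$ and $a\in M(x)$, and assume $a\notin B(c,r)$. Let $w$ be a point of the open segment $(u,a)$ outside the ball.

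The hyperplane through $w$ orthogonal to $w-c$ has the ball, and hence $u$, strictly on one side. It therefore has $a$ strictly on the other. Since $a\in N'(x)$, the sets $N(y)$ have points close to $a$ for $y$ near $x$. So Step 1 applies, and (4) gives $w\in K^*(x)\subseteq M(x)$. Letting $w$ approach the ball proves the claim, because $M(x)$ is closed.

*Step 3.* We deduce that $J_N=J_M$. Let $(a,\Lambda)$ be admissible for $N$ at $x$. Step 2, applied to small balls about $a$, gives $a\in M(x)$. Fix $\varepsilon>0$, and let $y\ne x$ be close to $x$. At all points of some neighbourhood of $y$, the values of $N$ meet
$$B\big(a+\Lambda(y-x),\,2\varepsilon\|y-x\|\big).$$
By Step 2, $M(y)$ meets this ball. Hence $(a,\Lambda)$ is admissible for $M$. The opposite inclusion follows from $M\subseteq N$.

*Step 4.* Let $U$ be the set of $x$ for which $M(x)$ has more than one point. If $a_1,a_2\in M(x)$ are distinct, Step 1 applies to every hyperplane that strictly separates them. So the open segment $(a_1,a_2)$ lies in $K^*(x)$, and $M=K^*$ on $U$. At a point of $U$ there are thus two local selections with different values, which shows that $U$ is open.

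On $Z=X\setminus U$ write $M(x)=\{\zeta(x)\}$, and fix $x_0\in Z$. Since $N'(x_0)\ne\emptyset$, statement (R) and Step 3 give a Baire one selection $(b,\Lambda)$ of $J_M$ near $x_0$. At $x\in Z$, every admissible pair for $M$ has first component $\zeta(x)$. These pairs form a closed set, because
$$\limsup_{y\to x}\frac{\operatorname{dist}(\zeta(x)+\Lambda(y-x),M(y))}{\|y-x\|}$$
changes by at most $\|\Lambda-\tilde\Lambda\|$ when $\Lambda$ is replaced by $\tilde\Lambda$. Hence $(\zeta(x),\Lambda(x))$ is admissible for $M$ at every $x\in Z$ near $x_0$.

Since $M^*=K^*$, Lemma 3 applies to $M$ near $x_0$. It gives $\zeta(x_0)\in K^*(x_0)$, so $M=K^*$ on $Z$ as well. □

All $d$ refinements may be needed for a single linear equation.

**Theorem 4** *For every $d\ge1$ there is a semialgebraic multifunction $K$ from $\mathbb R^d$ to $\mathbb R^d$, whose values are hyperplanes, such that $K^{(d-1)}$ has nonempty values but $K$ has no differentiable selection.*

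*Proof* Let $r_k(x)=\|(x_1,\dots,x_k)\|$, $Z_k=\{r_k=0\}$ and $Z_0=\mathbb R^d$. Define
$$\nu_{d+1}=1,\qquad\nu_k(x,a)=a_k+r_k(x)\nu_{k+1}(x,a),\qquad K(x)=\{a:\nu_1(x,a)=0\}.$$
Let $h$ be a differentiable selection. If $\nu_k(x,h(x))=0$ on $Z_{k-1}$, then $h_k(x)=-|x_k|\nu_{k+1}(x,h(x))$ there. Differentiability in $x_k$ forces $\nu_{k+1}(x,h(x))=0$ on $Z_k$. By induction $\nu_{d+1}$ vanishes at the origin, which is absurd.

For $0\le k\le d-1$ let $l=l(k,x)$ be the largest index $l\le k$ with $x\in Z_l$, and put
$$K_k(x)=\{a:\nu_1(x,a)=\dots=\nu_{l+1}(x,a)=0\}=\{a:a_1=\dots=a_l=\nu_{l+1}(x,a)=0\}.$$
These sets are nonempty and $K_0=K$. It suffices to prove $K_k\subseteq K_{k-1}'$ for $k\ge1$.

Let $a\in K_k(x)$. Let $b(y)$ be obtained from $a$ by replacing $a_{l+1}$ with $-r_{l+1}(y)\nu_{l+2}(y,a)$. Near $x$, the map $b$ is a continuous selection of $K_{k-1}$, it satisfies $b(x)=a$, and it is smooth outside $Z_{l+1}$. If $l<k$, then $x\notin Z_{l+1}$ and we are done.

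If $l=k$, the pair $(b(y),0)$ is admissible for $K_{k-1}$ at every $y\in Z_{k+1}$. Indeed,
$$b(y)-r_k(z)\,\nu_{k+1}(z,b(y))\,e_k\in K_{k-1}(z),$$
while $r_k(z)\le\|z-y\|$ and $\nu_{k+1}(z,b(y))\to0$ as $z\to y$. Using $(b,Db)$ outside $Z_{k+1}$ and $(b,0)$ on it, we obtain a Baire one selection as required in (R). □

## 4 Some applications

The first consequence solves Whitney's extension problem for differentiable functions, with no derivative given in advance.

**Theorem 5** *A real function on a set $E\subseteq\mathbb R^n$ extends to a differentiable function on $\mathbb R^n$ if and only if it has a continuous extension $\varphi$ to $\overline E$ whose multifunction of relative derivatives is $(n-1)$-solvable on $\overline E$. For $n\ge2$ the number $n-1$ cannot be lowered, even for lipschitzian functions on compact sets.*

*Proof* Apply Theorem 1 with $f=g=\varphi$ on $\overline E$, and $f=+\infty$, $g=-\infty$ elsewhere. Then $\Gamma(x)$ is the set of relative derivatives at $x$. The second assertion follows from Theorem 2, where every element of $\Gamma(x)$ is a relative derivative of $f|_F$. □

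For lipschitzian functions, the tests amount to iterating Giannessi's semiderivative. If $s$ is positively homogeneous, write $[s]=\underline D_Gs(0,\cdot)$ for its greatest sublinear minorant. When $s\le L\|\cdot\|$, this exists exactly when $s$ has a linear minorant, and it is then $L$-lipschitzian. For pieces $A\subseteq F$ define
$$s_0(A,v)=\inf_{x\in A}\underline D_Gw_x(0,v),\qquad s_{k+1}(A,v)=\inf_{Q}\Big[\sup_Ps_k(P,\cdot)\Big](v),$$
where $Q$ runs over the pieces contained in $A$ and $P$ over the portions of $Q$. We say that $s_k$ *exists* if all the semiderivatives needed to define $s_0,\dots,s_k$ on all pieces exist.

**Theorem 6** *Let $g\le f$ be lipschitzian on $\mathbb R^n$. Then $s_k$ exists if and only if $\Gamma$ is $k$-solvable on $F$. In particular, a differentiable function lies between $g$ and $f$ if and only if $s_{n-1}$ exists.*

*Proof* Let $L$ be a common Lipschitz constant. All the functions $s_k(A,\cdot)$ are $L$-lipschitzian, and $\underline D_Gw_x(0,\cdot)$ is the support function of $\Gamma(x)$.

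Suppose that $\Gamma$ is $k$-solvable on $F$. We show by induction that $s_k$ exists, and that $k$-solvability on $A$ in $C$ implies $s_k(A,v)\ge\inf_{p\in C}\langle p,v\rangle$. This is clear for $k=0$. If $\Gamma$ is $(k+1)$-solvable on $A$ in $C$ and $Q\subseteq A$ is a piece, the induction hypothesis gives portions $P_j$ of $Q$ and points $p_j\in C$ with
$$s_k(P_j,v)\ge\langle p_j,v\rangle-\|v\|/j .$$
Then $\|p_j\|\le L+1$, and any cluster point of $(p_j)$ lies in $C$ and defines a linear minorant of $\sup_Ps_k(P,\cdot)$. This proves both assertions for $k+1$.

Conversely, assume that $s_k$ exists. We show by induction that
$$s_k(A,\cdot)\ge\langle p,\cdot\rangle-\varepsilon\|\cdot\|\ \Longrightarrow\ \Gamma\text{ is $k$-solvable on $A$ in }B(p,\varepsilon).\tag{5}$$
For $k=0$ this follows from the separation theorem. Assume the left side of (5) for $k+1$, and fix a piece $Q\subseteq A$ and $\delta>0$. There is a portion $P$ of $Q$ such that
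$$s_k(P',\cdot)\le s_k(P,\cdot)+\delta\|\cdot\|\quad\text{for all portions $P'$ of $P$}.$$
Otherwise we would obtain an increasing sequence of $L$-lipschitzian homogeneous functions that does not converge uniformly on the unit sphere.

The sublinear function $[\sup_{P'}s_k(P',\cdot)]$ therefore lies between $\langle p,\cdot\rangle-\varepsilon\|\cdot\|$ and $s_k(P,\cdot)+\delta\|\cdot\|$. By separation it has a linear minorant $\langle q,\cdot\rangle$ with $q\in B(p,\varepsilon)$. By (5), $\Gamma$ is $k$-solvable on $P$ in $B(q,\delta)$, which completes the induction. Taking $A=F$, $p=0$ and $\varepsilon=L$ in (5) gives $k$-solvability on $F$. The last assertion is Theorem 1. □

For regular functions no test is needed, and we obtain a nonconvex form of the Hahn–Banach sandwich theorem. By Example 2, "differentiable" cannot be replaced by "$C^1$" in it when $n\ge2$.

**Theorem 7** *Let $g\le f$ on $\mathbb R^n$, where $f$ and $-g$ are locally lipschitzian and regular in the sense of Clarke. Then a differentiable function lies between $g$ and $f$.*

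*Proof* By regularity, $\Gamma(x)=\partial f(x)\cap(-\partial(-g)(x))$, where $\partial$ is Clarke's subdifferential [18]. So $\Gamma$ has closed graph. Each $x\in F$ minimizes $f-g$, and the sum rule gives $\Gamma(x)\ne\emptyset$.

Suppose that $\Gamma$ is $0$-solvable on a piece $Q$ in $C$, and let $(p_i)$ be dense in $C$. The sets $\{x\in Q:\Gamma(x)\cap B(p_i,\varepsilon)\ne\emptyset\}$ are closed in $Q$ and cover it, so one of them contains a portion. By induction, $0$-solvability implies $k$-solvability for every $k$, and Theorem 1 applies. □

We end with the first order form of Michael's theorem. Let $K^\circ$ be defined like $K'$, with $0$-solvability in place of $d(n+1)$-solvability. Equivalently, delete the words "Baire one" from (R).

**Theorem 8** *Let $K$ be a multifunction from $\mathbb R^n$ to $\mathbb R^d$ with closed convex values. Suppose that $n=1$ or that the graph of $K$ is semialgebraic.*

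(a) *Theorem 3 remains true with $K^\circ$ as the refinement.*

(b) *If $K$ is lower semidifferentiable, it has a differentiable selection.*

(c) *If the graph is given by a semialgebraic formula with rational coefficients, the existence of a differentiable selection is decidable.*

*For each $n\ge2$, assertion* (b) *is false without the semialgebraic assumption, even when $d=1$.*

*Proof* (a) If $K$ is semialgebraic, so are $J_K$ and $K^\circ$. A semialgebraic multifunction with nonempty values has a semialgebraic selection [19, Chap. 6], which is Baire one because semialgebraic sets are $F_\sigma$. Hence $K^\circ=K'$, and the same holds at every iteration.

Let $n=1$. The proofs of Lemma 4 and Theorem 3 work for arbitrary selections of $J_K$, except for the appeal to Lemma 3, where $\Lambda$ must be Baire one on $Z$. Here this is automatic. On a compact part of $Z$, each coordinate of $\Lambda$ is a relative derivative of the corresponding coordinate of $\zeta$. By Theorem 5, that coordinate has a differentiable extension. Relative derivatives on the line are unique at nonisolated points, so $\Lambda$ is Baire one on the closed set of such points. The remaining points are countably many, so the preimage under $\Lambda$ of an open set is $F_\sigma$.

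(b) Let $a\in K(x)$ and $\varepsilon>0$. An admissible pair at $x$ with first component close to $a$ shows that $K(y)$ meets the interior of $B(a,\varepsilon)$ for $y$ near $x$. By lower semidifferentiability at $y$, this ball contains the first component of an admissible pair at $y$. Hence $K^\circ=K$, and (a) applies.

(c) The criterion in (a) is a first order sentence over the real field, which can be computed from the given formula. Tarski's theorem [20] decides it.

For the last assertion take $K(x)=[g(x),f(x)]$ with the functions of Theorem 2. This multifunction is lower semidifferentiable because $\Gamma$ has nonempty values, and it has no differentiable selection. □
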